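# Strong Diffusion Guidance Allows Large Stepsizes for Separable Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many steps a diffusion sampler needs under classifier-free guidance with weight $w$. Numerical stability suggests a stepsize of order $1/w$, and hence $\Omega(w)$ steps. We show that exponentially fewer steps suffice when a hyperplane separates the target class from the others with margin $\gamma$. For any such compactly supported data, unmodified DDPM with a stepsize *independent of $w$* gets within $\varepsilon$ of the target class. Under a mild mass condition it takes $O(\gamma^{-2}\ln(w/\varepsilon))$ steps for large $w$, which is optimal over constant stepsizes. For convex targets, deterministic DDIM needs $\mathrm{polylog}(w)$ steps. We also sample the guided reverse diffusion in total variation with $\mathrm{polylog}(w)$ denoiser queries. Finally, the largest stepsize that is safe for all $w$ is $\Theta(\gamma^2)$, and without a margin it can fall to $\widetilde O(1/w)$.

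## 1 Introduction

Conditional diffusion models are usually sampled with *classifier-free guidance* (Ho and Salimans, 2022). Write the data distribution on $\mathbb R^d$ as $p=p_++p_-$, where the measure $p_+$ is the target class and $p_-$ collects the other classes. Suppose a data point is observed as $x$ after adding $\mathcal N(0,\sigma^2I)$ noise. Let $m(x,\sigma)$ be its posterior mean, and let $m_+(x,\sigma)$ be its posterior mean given the target class. The guided denoiser with weight $w\ge0$ is

$$D_w:=(1+w)\,m_+-w\,m.$$

We consider the samplers of Song et al. (2021) on a geometric noise schedule:

$$x_{k+1}=(1-\eta)x_k+\eta D_w(x_k,\sigma_k)+a\sigma_{k+1}\xi_k,\qquad \sigma_{k+1}=\frac{1-\eta}{\sqrt{1-a^2}}\,\sigma_k. \tag{S}$$

Here $\eta\in(0,1)$ is the stepsize, $a\in[0,\sqrt\eta]$ sets the amount of fresh noise, and the $\xi_k$ are independent standard Gaussians. The choice $a=0$ gives DDIM, and $a=\sqrt\eta$ gives DDPM (Ho et al., 2020). Halving the noise level takes $\Theta(1/\eta)$ steps.

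At a fixed noise level, the Lipschitz constant of $D_w$ is of order $w$. The usual stability condition therefore asks for $\eta=O(1/w)$, and existing theory points the same way. Y. Wu et al. (2024) found a three-component mixture on which strong guidance destabilizes the discretized sampler. Cao et al. (2026) proved that guided samplers approach the support of a convex target class once the discretization is fine enough. Their threshold depends on $w$, and they note that it may shrink as $w$ grows.

This leaves open when stronger guidance really requires a finer discretization, and how many steps it costs. There are two obstacles. First, with a stepsize independent of $w$, one step can throw the iterate a distance of order $w$ from the data, so the sampler does not follow its continuous-time limit. Second, the noisy classifier sharpens as $\sigma$ decreases, so it is unclear that such excursions ever stop.

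**Contributions.** We answer the question for linearly separable target classes, assuming exact denoisers.

1. For every $\eta\le\gamma^2/25$, every $a>0$ and **every** $w$, the sampler converges to the target support. This needs neither convexity nor densities. The step complexity is logarithmic in $w$ under a mild mass condition. For $a=0$ and a convex target, we obtain a polylogarithmic bound.
2. The law of the guided reverse diffusion can be sampled to total variation error $\varepsilon$ with $d\gamma^{-4}\varepsilon^{-2}$ queries, up to polylogarithmic factors. The weight $w$ enters only through these factors.
3. The threshold $\Theta(\gamma^2)$ is sharp, and so is the resulting step complexity among constant stepsizes. With disjoint classes but no margin, every stepsize above $\widetilde O(1/w)$ can fail.

**Notation.** Let $K_\pm$ be the support of $p_\pm$, let $\rho_\pm(x):=\operatorname{dist}(x,K_\pm)$, and let $W:=1+w$. Define

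$$Z_\pm(x,\sigma):=\int e^{-\|x-z\|^2/(2\sigma^2)}p_\pm(dz),\qquad \ell:=\ln\frac{Z_+}{Z_-},\qquad q:=\frac1{1+e^{\ell}}.$$

Thus $q$ is the posterior probability of the other classes. Normalizing the two integrands gives the two class posteriors. We write $\mathbb E_\pm$, $m_\pm$ and $\Sigma_\pm$ for their expectations, means and covariances. With $\Delta:=m_+-m_-$,

$$D_w=m_++wq\Delta. \tag{1}$$

A subscript $k$ denotes evaluation at $(x_k,\sigma_k)$. The letters $C,C',c$ denote universal constants, and $\lesssim$ hides such a constant.

**Terminology.** Step $k$ is a *mistake* if $\ell_k\le0$. The sampler is in the *stable phase* once $wq_k$ stays small at all later steps.

### 1.1 Related work

**Theory of guidance.** Y. Wu et al. (2024) studied Gaussian mixtures, and Chidambaram et al. (2024) studied two classes on a line. Li and Jiao (2025) showed for general data that guidance lowers the expected reciprocal of the classifier probability. Lemma 15 extends their Itô calculation to high moments under a margin condition.

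The closest work is Cao et al. (2026). They treat disjoint convex classes with a target density bounded below, and use an exponential integrator that differs slightly from (S). Two such classes are always separable. With three or more, they do not require our margin, so neither setting contains the other. Our stepsize does not depend on $w$, and our step counts are explicit. Zhang (2026) addresses instability at large $w$ by changing a coefficient of the sampler, whereas Section 2 leaves the sampler unchanged.

**Discretization of diffusions.** Section 3 uses the Girsanov argument of S. Chen et al. (2023) and the localization estimate of Benton et al. (2024). Those results, and the high-accuracy method of F. Chen et al. (2026), concern the true reverse diffusion of a data distribution. The guided process is generally not of this form. Jiao et al. (2025) and Sahu et al. (2026) analyze discretized guided samplers. We know of no earlier total variation guarantee for general separable classes whose cost is subpolynomial in $w$. Our inner solver is the collocation method of Lee et al. (2018), which Gatmiry et al. (2026) applied to unguided diffusions.

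**Large stepsizes in classification.** Our bound on the number of mistakes adapts the perceptron argument of Novikoff (1962). J. Wu et al. (2024) used a margin to split large-stepsize logistic regression into an unstable and a stable phase. J. Wu et al. (2025) added $\ell_2$-regularization, with a two-case argument that keeps the iterates in a flat region. We use their phase decomposition, and Lemma 14 uses a version of that argument.

## 2 Large stepsizes reach the target class

All our upper bounds use the following condition.

**Assumption 1 (Bounded and separable classes).** The measures $p_\pm$ are nonzero, and:

- $K_+\cup K_-$ has diameter at most $1$;
- there are a unit vector $u$ and $\gamma>0$ with $\langle u,z-z'\rangle\ge\gamma$ for all $z\in K_+$ and $z'\in K_-$.

We measure how thinly the mass is spread by

$$H(r):=\max_{\pm}\ \sup_{z\in K_\pm}\ \ln\frac1{p_\pm(\{y:\|y-z\|\le r\})}.$$

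By compactness, $H(r)$ is finite for every $r>0$. We call $p$ *$\kappa$-regular*, with $\kappa\ge1$, if $H(r)\le\kappa\ln(2/r)$ for $r\le1$. An empirical distribution on $n$ points is $O(\ln n)$-regular. A finite mixture of densities bounded below on convex bodies is also regular, since then $H(r)\le d\ln(1/r)+O_p(1)$.

### 2.1 A constant stepsize for stochastic samplers

Our first result holds for every guidance weight and every starting point. It is proved in Appendix A.2.

**Theorem 1 (Convergence for every guidance weight).** *Run (S) under Assumption 1 with $\eta\le\gamma^2/25$ and $0<a\le\sqrt\eta$. Fix any $w\ge0$, $x_0$, $\sigma_0>0$ and $\varepsilon,\beta\in(0,1)$. Let*

$$r:=\Big(\frac{\eta\varepsilon}{10W}\Big)^2,\qquad \tau:=\frac C\eta\ln\frac{Wd\,(1+\sigma_0+\rho_+(x_0))\,(1+H(r))}{a\eta\varepsilon\beta}.$$

*With probability at least $1-\beta$, the following hold for all $k\ge\tau$.*

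- ***Guidance switches off:*** $wq_k\le\varepsilon$.
- ***The iterates return:*** $\rho_+(x_k)\le 2We^{-\eta(k-\tau)/2}+\varepsilon$.

*In particular, $\rho_+(x_k)\to0$ almost surely.*

Applying the theorem with accuracy $\varepsilon/2$ and the largest permitted stepsize gives a step count.

**Corollary 2 (Step complexity of DDPM).** *If $p$ is also $\kappa$-regular, then with probability at least $1-\beta$, DDPM with $\eta=\gamma^2/25$ has $\rho_+(x_k)\le\varepsilon$ for all*

$$k\ge\frac{C}{\gamma^2}\ln\frac{2Wd\kappa\,(1+\sigma_0+\rho_+(x_0))}{\gamma\varepsilon\beta}.$$

The weight and the dimension appear only inside the logarithm. The same is true of $a$ in Theorem 1, so a polynomially small amount of fresh noise is enough.

### 2.2 A polylogarithmic step complexity for DDIM

Without fresh noise, we obtain a deterministic guarantee by starting at a high noise level. Appendix A.3 contains the proof.

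**Theorem 3 (Convergence without noise).** *Suppose Assumption 1 holds and $K_+$ is convex. Run (S) with $a=0$, $w\ge1$, $\sigma_0\ge\sqrt w$ and $\rho_+(x_0)\le R\sigma_0$, where $R\ge1$. Fix $\sigma_{\min}\in(0,1]$ and let*

$$B:=R+2+H\big(\sigma_{\min}^2/(4w)\big).$$

*If $\eta\le\gamma^4/(CB^2)$, then every $k$ with $\sigma_k\ge\sigma_{\min}$ satisfies*

$$\rho_+(x_k)\le CB\gamma^{-2}\sqrt w\,\sigma_k.$$

For example, let $p$ be $\kappa$-regular, $\sigma_0=\mathrm{poly}(w)$ and $R=O(\sqrt d)$, as for a Gaussian start. Take $\sigma_{\min}$ polynomially small. Then DDIM gets within $\varepsilon$ of the target in

$$O\Big(\frac{\kappa^2+d}{\gamma^4}\ln^3\frac{2w\kappa d}{\gamma\varepsilon}\Big)\ \text{steps}.$$

**A limitation.** Theorem 3 needs convexity and a large $\sigma_0$, and its stepsize decreases slowly with $w$. We do not know whether Theorem 1 extends to $a=0$ for almost every starting point.

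### 2.3 Technical overview

**Guidance as logistic regression.** Since $\nabla\ell=\Delta/\sigma^2$, the deterministic part of (S) is a gradient step of size $\eta w\sigma^2$ on

$$\ln(1+e^{-\ell})-\tfrac1w\ln Z_+.$$

If $K_+=\{0\}$, the second term is a ridge penalty. Strong guidance thus corresponds to a large stepsize with weak regularization. In general, however, both terms are nonconvex and change at every step. We therefore work with distances to the supports instead of objective values.

**Intuition for Theorem 1.** A run of mistakes drives $\langle u,x_k\rangle$ up to order $\gamma w$. A mistake's update does not point away from the target, so the same run keeps $\rho_+(x_k)$ of order $\sqrt\eta\,w$. These two facts conflict when $\eta\ll\gamma^2$, so the run must end.

Fresh noise then excludes two delicate events: a barely correct classification, and a target posterior spread over distant points. Outside these events, a correct step moves almost straight toward a point of $K_+$. This keeps the iterate closer to $K_+$ than to $K_-$, so no further mistake occurs.

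**Intuition for Theorem 3.** The local stiffness of the guidance term is of order $wq/\sigma^2$. It is at most $1$ at the start. Once the classifier is correct, high stiffness makes guidance lower $q$ faster than the schedule raises $1/\sigma^2$. Hence the stiffness stays polylogarithmic in $w$.

## 3 Accurate sampling under strong guidance

Reaching the support does not imply having the right law, so we now turn to total variation. In the variables $s=\sigma^{-2}$ and $\theta=x/\sigma^2$, DDPM is the Euler scheme for the *guided reverse diffusion*

$$d\theta=D_w(\theta/s,\,s^{-1/2})\,ds+d\mathsf B_s, \tag{2}$$

where $\mathsf B$ is a Brownian motion. One *query* returns $m$ and $m_+$ at a chosen pair $(x,\sigma)$. The next theorem is proved in Appendix B.

**Theorem 4 (Query complexity).** *Suppose Assumption 1 holds. Fix $w\ge0$, $x_0$, $0<\sigma<\sigma_0$ and $\varepsilon\in(0,1)$. Let $P_0:=1-q(x_0,\sigma_0)$ and*

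$$J:=\ln\frac1{P_0}+C\ln\frac{2dW(1+1/\sigma)}{\gamma\varepsilon}.$$

*Let $X$ be the value of $\theta/s$ at noise level $\sigma$ when (2) starts from $(x_0,\sigma_0)$. Given $\gamma$ and $J$, one can sample $X$ to total variation error $\varepsilon$ with at most*

$$C'\,\frac{dJ^6}{\gamma^4\varepsilon^2}\ \text{queries}.$$

For a Gaussian start with large $\sigma_0$, the number $P_0$ is close to the prior probability of the class. No regularity of $p$ is needed. Stopping at a positive $\sigma$ also covers isotropic Gaussian mixtures with a common variance whose target means are separated from the other means.

**The sampler.** While guidance is active, each step integrates the drift of (2) to high order and then adds Gaussian noise. Afterward, the sampler runs conditional DDPM. The key estimate is that, after elapsed time $t$, the stiffness $wq$ is $\widetilde O(1+1/(\gamma^2t))$ with high probability. The stepsizes can therefore grow geometrically from about $1/w$.

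**A limitation.** Theorem 4 uses a modified integrator. We do not claim the same accuracy for (S), and we have not optimized the power of $J$.

## 4 The largest safe stepsize

We now show that the margin sets the stepsize. Consider three points in the plane:

$$p_+=\tfrac14\delta_{(0,0)},\qquad p_-=\tfrac58\delta_{(-\gamma,-1/2)}+\tfrac18\delta_{(-\gamma,1/2)},\qquad 0\le\gamma\le\tfrac18. \tag{3}$$

For $\gamma>0$, Assumption 1 holds, and the geometry is that of the hard instances for logistic regression in J. Wu et al. (2024, 2025). For $\gamma=0$, the classes are disjoint and collinear, as in the example of Y. Wu et al. (2024). Appendix C proves the following two results.

**Theorem 5 (Failure above the threshold).** *Run (S) on (3) with any $a\in[0,\sqrt\eta]$, $w\ge2$, $\sigma_0\ge32$ and $x_0\sim\mathcal N(0,\sigma_0^2I)$. Suppose*

$$\eta\ge\max\Big\{32\gamma^2,\ \frac{512\,\sigma_0^2\ln w}{w}\Big\}.$$

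*Then, with probability at least $0.9$, we have $\rho_+(x_k)\ge\eta w/10$ for all $k\ge1$.*

**Corollary 6 (A lower bound on the number of steps).** *Take the data and initialization of Theorem 5, with $\gamma>0$, $w\ge2$ and $w/\ln w\ge16\sigma_0^2/\gamma^2$. For every $\eta$, $a$ and $\varepsilon\le1$,*

$$\Pr\big(\rho_+(x_k)\le\varepsilon\big)\ge0.9\quad\Longrightarrow\quad k\ge\frac1{64\gamma^2}\ln\frac{16\gamma^3w}{\varepsilon}.$$

For stochastic samplers, the largest stepsize that works for all $w$ and all data of margin $\gamma$ thus lies between $\gamma^2/25$ and $32\gamma^2$. Corollaries 2 and 6 match up to a constant as $w\to\infty$.

The case $\gamma=0$ shows that disjointness alone is not enough. There, for fixed $\sigma_0$, any successful constant stepsize needs $\Omega(w/\ln w)$ steps to halve the noise level.

## 5 Concluding remarks

A margin lowers the cost of strong guidance to polylogarithmic in the guidance weight, both for reaching the target class and for sampling the guided law. For stochastic samplers, it also determines the largest safe constant stepsize.

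Three questions remain. First, can DDIM use a stepsize independent of $w$? Second, what is the optimal power of $\ln w$ for sampling in total variation? Third, how much denoiser error can be tolerated? The last question matters because the iterates in Theorem 1 may travel far from the data, where a learned denoiser has little training signal.

## A Upper bounds on reaching the target class

Assumption 1 is in force in Appendices A and B. The sampler (S) commutes with translations. Its schedule satisfies

$$1-\eta\le\sigma_{k+1}/\sigma_k\le\sqrt{1-\eta},\qquad \sum_{j\ge k}\sigma_j\le2\sigma_k/\eta.$$

### A.1 Basic lemmas

**Lemma 7 (Basic facts).** *For all $x$, $\sigma$ and $z'\in K_-$:*

1. $\gamma\le\langle u,\Delta\rangle\le\|\Delta\|\le1$ *and* $\gamma\le\|m_+-z'\|\le1$;
2. $\rho_++\rho_-\ge\gamma$ *and* $|\rho_+-\rho_-|\le1$;
3. $\nabla\ell=\Delta/\sigma^2$, $\nabla m_\pm=\Sigma_\pm/\sigma^2$ *and* $0\preceq\Sigma_\pm\preceq I/4$.

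*Proof.* The first claim follows by averaging Assumption 1 over the posteriors. The second is the triangle inequality. For the third, differentiate under the integral, and recall that a variable in an interval of length $1$ has variance at most $1/4$. ∎

Let $S_\pm:=-2\sigma^2\ln Z_\pm$, so that $2\sigma^2\ell=S_--S_+$. These are smoothed squared distances.

**Lemma 8 (Smoothed distances).** *For every $r>0$,*

$$\rho_\pm^2\le\mathbb E_\pm\|x-z\|^2\le S_\pm\le(\rho_\pm+r)^2+2\sigma^2H(r).$$

*Proof.* The first inequality is immediate. The second follows from Jensen's inequality and $\mathbb E_\pm e^{\|x-z\|^2/(2\sigma^2)}\le1/Z_\pm$. For the third, restrict the integral defining $Z_\pm$ to the ball of radius $r$ around a point of $K_\pm$ nearest to $x$. ∎

**Lemma 9 (Effect of fresh noise).** *Let $x=y+a\sigma\xi$ with $y$ fixed and $\xi$ standard Gaussian. For every $L>0$,*

$$\Pr\big(0<\ell(x,\sigma)<L\big)\le\frac{L\sigma}{a\gamma},\qquad \mathbb E\operatorname{tr}\Sigma_+(x,\sigma)\le\frac{\sigma\sqrt d}{a}.$$

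*Proof.* Along $u$, the function $\ell$ increases with slope at least $\gamma/\sigma^2$. Condition on the part of $\xi$ orthogonal to $u$. The first event then confines $\langle u,\xi\rangle$ to an interval of length $L\sigma/(a\gamma)$.

For the second claim, fix $z\in K_+$. Gaussian integration by parts gives

$$\mathbb E\operatorname{tr}\Sigma_+=\sigma^2\,\mathbb E\operatorname{div}m_+=\frac\sigma a\,\mathbb E\langle\xi,m_+-z\rangle\le\frac{\sigma\sqrt d}a.\qquad∎$$

### A.2 Proof of Theorem 1

Place the origin at a point of $K_+$ nearest to $x_0$. Then both supports lie in the unit ball and $\|D_w\|\le W$. Set

$$\alpha:=\frac{\eta\gamma^2\varepsilon^2}{160W},\qquad L:=\ln\frac W\alpha,\qquad T:=\Big\lceil\frac1\eta\ln\frac{4W^2}\alpha\Big\rceil.$$

Since $\gamma^2\ge25\eta$, the radius in the theorem satisfies $r\le\alpha/(14W)$.

**Lemma 10 (A good event).** *There is $k_0\ge1$ with $k_0+T\le\tau$ such that, with probability at least $1-\beta$, all $k\ge k_0$ satisfy*

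$$\|x_k\|\le2W,\quad \|a\sigma_{k+1}\xi_k\|\le\alpha,\quad \operatorname{tr}\Sigma_{+,k}\le\alpha,\quad \ell_k\notin(0,L),\quad S_{\pm,k}\le\rho_\pm(x_k)^2+\alpha. \tag{4}$$

*Proof.* Unrolling (S) writes $x_k$ as a sum of three terms: $(1-\eta)^kx_0$, a vector of norm at most $W$, and a centered Gaussian with covariance at most $\sigma_k^2I$.

Consider the event that $\|x_{k_0}\|\le W+1$ and the middle three conditions hold for all $k\ge k_0$. By Markov's inequality and Lemma 9, it fails with probability at most

$$(1-\eta)^{k_0}\|x_0\|+\sigma_{k_0}\sqrt d+\frac{2\sigma_{k_0}}\eta\Big(\frac{\sqrt d}\alpha+\frac{\sqrt d}{a\alpha}+\frac L{a\gamma}\Big).$$

Take the smallest $k_0\ge1$ for which this is at most $\beta$ and $4\sigma_{k_0}^2H(r)\le\alpha$. We have $\sigma_k\le\sigma_0e^{-\eta k/2}$, and $1/\alpha$, $L$ and $1/\gamma$ are polynomially bounded in $W/(\eta\varepsilon)$. Hence $k_0+T\le\tau$ for $C$ large.

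On this event, the first condition follows by induction from $\|x_{k+1}\|\le(1-\eta)2W+\eta W+\alpha\le2W$. Thus $\rho_\pm(x_k)\le3W$, and Lemma 8 gives $S_\pm-\rho_\pm^2\le7Wr+2\sigma_k^2H(r)\le\alpha$. ∎

We work on this event for the rest of the proof. Fix $k\ge k_0$ and drop the subscript. Put $b:=\eta wq$ and

$$y:=m_++(1-\eta)(x-m_+)+b\Delta.$$

By (1), $y$ equals $x_{k+1}$ before the noise is added. Since $\rho_+(y)\le\|y\|\le2W$, we have $\rho_+(x_{k+1})^2\le\rho_+(y)^2+5W\alpha$. Also,

$$\rho_+(y)^2\le\mathbb E_+\|y-z\|^2\le\|y-m_+\|^2+\alpha,\qquad \|x-m_+\|^2\le\rho_+(x)^2+\alpha.$$

Together these give

$$\rho_+(x_{k+1})^2\le(1-\eta)\rho_+(x)^2+2(1-\eta)b\langle x-m_+,\Delta\rangle+b^2\|\Delta\|^2+7W\alpha. \tag{5}$$

**Lemma 11 (Mistakes end).** *Some $k_1\in[k_0,k_0+T]$ has $\ell_{k_1}\ge L$.*

*Proof.* Otherwise, by (4), every step in this range is a mistake. Lemma 8 and (4) give $\|x-m_-\|^2\le S_-$ and

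$$\|x-m_+\|^2=\mathbb E_+\|x-z\|^2-\operatorname{tr}\Sigma_+\ge S_+-2\alpha.$$

At a mistake $S_-\le S_+$, so

$$2\langle x-m_+,\Delta\rangle+\|\Delta\|^2=\|x-m_-\|^2-\|x-m_+\|^2\le2\alpha.$$

Substituting in (5),

$$\rho_+(x_{k+1})^2\le(1-\eta)\rho_+(x)^2+b\big(b-(1-\eta)\big)\|\Delta\|^2+9W\alpha.$$

The middle term is at most $\eta^2w^2$, and it is nonpositive if $\eta w\le1/2$. Let $\bar x:=x_{k_0+T}$. Unrolling, and using $10W\alpha/\eta\le\gamma^2/16$, we get

$$\rho_+(\bar x)^2\le\gamma^2/16+\eta w^2\,\mathbf 1\{\eta w>1/2\}.$$

*Case $\eta w\le1/2$.* Here $\rho_+(\bar x)\le\gamma/4$, so $\rho_-(\bar x)\ge3\gamma/4$. Then $S_--S_+\ge\gamma^2/2-\alpha>0$ at $\bar x$, although step $k_0+T$ is a mistake.

*Case $\eta w>1/2$.* Here $\gamma w>12.5$, and

$$\langle u,\bar x\rangle\le\rho_+(\bar x)+1\le\gamma w/5+5/4.$$

On the other hand, each mistake has $q\ge1/2$, so

$$\langle u,x_{k+1}\rangle\ge(1-\eta)\langle u,x_k\rangle+\eta(\gamma w/2-1)-\alpha.$$

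Unrolling gives $\langle u,\bar x\rangle\ge\gamma w/2-1-\alpha/\eta-3W(1-\eta)^T\ge\gamma w/2-2$. The two bounds imply $0.3\gamma w\le3.25$, which contradicts $\gamma w>12.5$. ∎

**Lemma 12 (Mistakes do not return).** *If $k\ge k_0$ and $\ell_k\ge L$, then $\ell_{k+1}\ge L$.*

*Proof.* We have $wq_k\le\alpha$. Hence $x_{k+1}=(1-\eta)x_k+\eta m_++e$ with $\|e\|\le2\alpha$. Fix $z'\in K_-$, freeze the posterior at step $k$, and define

$$f(y):=\|y-z'\|^2-\mathbb E_+\|y-z\|^2.$$

This function is affine, with gradient $2(m_+-z')$ of norm at most $2$. Moreover,

$$f(x_k)\ge S_--\alpha-S_+\ge-\alpha,\qquad f(m_+)=\|m_+-z'\|^2-\operatorname{tr}\Sigma_+\ge\gamma^2-\alpha.$$

Therefore

$$\|x_{k+1}-z'\|^2-\rho_+(x_{k+1})^2\ge f(x_{k+1})\ge\eta\gamma^2-5\alpha.$$

Minimize over $z'$ and apply (4) at step $k+1$. This gives $2\sigma_{k+1}^2\ell_{k+1}\ge\eta\gamma^2-6\alpha>0$. By (4) again, $\ell_{k+1}\ge L$. ∎

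*Proof of Theorem 1.* Lemmas 11 and 12 give $wq_k\le\alpha\le\varepsilon$ for all $k\ge k_1$, where $k_1\le\tau$. For these $k$, we have $b\le\alpha$ and $\|x_k-m_+\|\le3W$. So (5) yields

$$\rho_+(x_{k+1})^2\le(1-\eta)\rho_+(x_k)^2+14W\alpha.$$

Since $14W\alpha/\eta\le\varepsilon^2$, we obtain $\rho_+(x_k)^2\le4W^2(1-\eta)^{k-k_1}+\varepsilon^2$. Almost sure convergence follows because $\varepsilon$ and $\beta$ are arbitrary and the sampler does not depend on them. ∎

### A.3 Proof of Theorem 3

We consider only indices with $\sigma_k\ge\sigma_{\min}$. Define

$$\delta:=\frac\eta{1-\eta},\quad v_k:=\frac{\sqrt w}{\sigma_k},\quad Q_k:=v_k^2q_k,\quad A:=\frac B{\gamma^2},\quad\Lambda:=(160A)^2.$$

Then $v_{k+1}=(1+\delta)v_k$, and $\delta\le1/\Lambda$ for $C$ large.

Convexity gives $m_+\in K_+$ and $\rho_+(x_{k+1})\le(1-\eta)\rho_+(x_k)+\eta wq_k$. Dividing by $\sigma_{k+1}$ and summing,

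$$\frac{\rho_+(x_k)}{\sigma_k}\le R+\sqrt w\sum_{j<k}q_j\,(v_{j+1}-v_j). \tag{6}$$

In particular, $\rho_+(x_k)\le R\sigma_k+w$. Any point within distance $w$ of $x_k$ therefore has $\rho_\pm\le R\sigma_k+3w$. At such points, Lemma 8 with $r=\sigma_{\min}^2/(4w)$ gives

$$S_\pm\le\rho_\pm^2+2\sigma_k^2B. \tag{7}$$

**Lemma 13 (One DDIM step).** *If $Q_k\le\Lambda$, then*

$$\ell_{k+1}\ge(1+\delta)\big(\ell_k+\delta\gamma^2Q_k/2\big)-7\delta B.$$

*Proof.* Drop the subscript $k$. Write $\bar m:=m_+(x,\sigma)$ and $y:=x+\delta wq\Delta$, so that $x_{k+1}=\bar m+(1-\eta)(y-\bar m)$. Lemma 7 gives $\|\nabla^2\ell\|\le1/(4\sigma^2)$. Since $\delta Q\le1$,

$$\ell(y,\sigma)\ge\ell+\delta Q\|\Delta\|^2-(\delta Q)^2\|\Delta\|^2/8\ge\ell+\delta\gamma^2Q/2. \tag{8}$$

Let $\bar z$ be the projection of $x$ onto $K_+$. For $z\in K_+$, we have $\|z-\bar z\|^2\le\|x-z\|^2-\rho_+(x)^2$. Lemma 8 and (7) then give $\operatorname{tr}\Sigma_+(x,\sigma)\le2\sigma^2B$. The target posterior at $y$ has density at most $e^{\delta Q}\le e$ relative to the one at $x$. Writing $\mathbb E_+^y$ for its expectation,

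$$\mathbb E_+^y\|z-\bar m\|^2\le2e\sigma^2B.$$

Put $f(z):=\|y-z\|^2/(2\sigma^2)$. Expanding the square shows that

$$\frac{\|x_{k+1}-z\|^2}{2\sigma_{k+1}^2}=(1+\delta)f(z)+\delta(1+\delta)\frac{\|z-\bar m\|^2}{2\sigma^2}-c_0,$$

where $c_0:=\delta\|y-\bar m\|^2/(2\sigma^2)$ does not depend on $z$.

For the target class, Jensen's inequality and $\mathbb E_+^yf\le-\ln Z_+(y,\sigma)$ give

$$\ln Z_{+,k+1}-c_0\ge(1+\delta)\ln Z_+(y,\sigma)-6\delta B.$$

For the other classes, drop the nonnegative middle term. By (7), $f\ge-\ln Z_-(y,\sigma)-B$ on $K_-$, so

$$\ln Z_{-,k+1}-c_0\le(1+\delta)\ln Z_-(y,\sigma)+\delta B.$$

Subtract the two bounds and apply (8). ∎

**Lemma 14 (Bounded stiffness).** *Every $k$ satisfies $Q_k\le\Lambda$.*

*Proof.* The claim is trivial while $v_k\le160A$, so assume the run continues past this point.

*Reaching a correct classification.* Let $k_0$ be the last index with $v_k\le1$. Then $v_{k_0}\ge1/2$. For $z\in K_+$ and $z'\in K_-$, we have $\|x-z\|^2-\|x-z'\|^2\le2(\rho_+(x)+1)$. Hence

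$$\ell_{k_0}\ge\ln p_+(K_+)-\frac{R\sigma_{k_0}+w+1}{\sigma_{k_0}^2}\ge-B.$$

Let $\lambda_k:=(\ell_k-7B)/v_k$, so that $\lambda_{k_0}\ge-16B$. While $v_k\le160A$, Lemma 13 reads

$$\lambda_{k+1}\ge\lambda_k+\tfrac12\gamma^2q_k\,(v_{k+1}-v_k).$$

Let $k'$ and $k''$ be the first indices with $v_k\ge8A$ and $v_k\ge80A$, respectively. Then $v_{k'}\le16A$ and $v_{k''}\le160A$. If $\ell_k<0$ throughout $[k',k'']$, then $\lambda_{k''}\ge-16B+16\gamma^2A=0$, which is impossible. So $\ell_{k_1}\ge0$ for some $k_1\in[k',k'']$.

*Staying flat.* Let $U_k:=v_k^2e^{-\ell_k}$, so that $1/Q_k=1/v_k^2+1/U_k$. It suffices to show $U_k\le\Lambda$ for $k\ge k_1$. This holds at $k_1$.

Suppose it holds at $k$. Since $v_k\ge8A$, we have $\ell_k\ge-\ln400\ge-6$. Lemma 13 and $B\ge3$ then give

$$\ln\frac{U_{k+1}}{U_k}\le\delta\big(2-\ell_k+7B-\gamma^2Q_k/2\big)\le\delta\big(10B-\gamma^2Q_k/2\big).$$

If $U_k\ge64A^2$, then $Q_k\ge32A^2$ and the right side is negative. Otherwise, $U_{k+1}\le64A^2e^{10\delta B}\le\Lambda$. ∎

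*Proof of Theorem 3.* By Lemma 14, $q_j\le\min\{1,4\Lambda/v^2\}$ for all $v\in[v_j,v_{j+1}]$. The sum in (6) is therefore at most

$$\int_0^\infty\min\{1,4\Lambda/v^2\}\,dv=640A.$$

Since $R\le A$, we conclude that $\rho_+(x_k)\le641A\sqrt w\,\sigma_k$. ∎

## B Total variation analysis

Place the origin at $m_+(x_0,\sigma_0)$, which costs one query. Both supports then lie in the unit ball. Let $t:=s-\sigma_0^{-2}$ be the elapsed time, and let $b(\theta,t)=m_++wq\Delta$ be the drift of (2). It is globally Lipschitz and satisfies $\|b\|\le W$.

In these variables, the class posteriors are proportional to $e^{\langle\theta,z\rangle-s\|z\|^2/2}p_\pm(dz)$. For $C$ large, we have $J\ge1$ and $e^J\ge W/P_0$.

### B.1 Basic lemmas

**Lemma 15 (Stiffness along the diffusion).** *For $t>0$, let $\Lambda_t:=J(1+2/(\gamma^2t))$. The solution of (2) satisfies*

$$\Pr(wq_t>6\Lambda_t)\le3\gamma^{-2}e^{-J},\qquad \mathbb Eq_t^2\le P_0^{-1/2}e^{-\gamma^2t/8}.$$

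*Proof.* Let $\psi_\pm$ be the log-normalizers of the two posteriors, so that $\ell=\psi_+-\psi_-$. They satisfy $\nabla\psi_\pm=m_\pm$ and $\partial_t\psi_\pm+\frac12\operatorname{tr}\nabla^2\psi_\pm=-\frac12\|m_\pm\|^2$. Itô's formula gives

$$d\ell=(\tfrac12+wq)\|\Delta\|^2dt+\langle\Delta,d\mathsf B\rangle.$$

The coefficients are bounded, so all exponential moments are finite. For $j>0$, the drift of $Y=e^{-j\ell}$ is

$$-j\big(wq+\tfrac12-\tfrac j2\big)\|\Delta\|^2\,Y.$$

For $j=1/2$, this is at most $-\gamma^2Y/8$. The second claim follows from $q^2\le e^{-\ell/2}$ and $e^{-\ell_0}\le1/P_0$.

For the first claim, fix $t$ and write $\Lambda=\Lambda_t$. We may assume $\Lambda\le w/2$, since otherwise the event is empty. Take $j=J$ and $\lambda:=J\gamma^2\Lambda/2$.

- Where $wq\ge\Lambda$, the drift is at most $-\lambda Y$, because $\Lambda\ge J$.
- Elsewhere, $Y\le(2\Lambda/w)^J$ and the drift is at most $J^2Y/2$.

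In both cases, the drift is at most $-\lambda Y+(\lambda+J^2/2)(2\Lambda/w)^J$. Since $\lambda t\ge J^2$, Grönwall's inequality gives

$$\mathbb E(we^{-\ell_t})^J\le(we^{-J}/P_0)^J+(1+\gamma^{-2})(2\Lambda)^J\le3\gamma^{-2}(2\Lambda)^J.$$

Markov's inequality and $q\le e^{-\ell}$ finish the proof. ∎

**Lemma 16 (Integrating the drift).** *Fix $(\theta,t)$, a number $M\ge2+8wq(\theta,t)$, an integer $n\ge2$, and $h>0$ with $Mh\le1/(128n)$.*

1. *On the set $\|\theta'-\theta\|+|t'-t|\le1/8$, the drift has norm at most $M$ and is $8M$-Lipschitz in $\theta'$.*
2. *Let $\varphi$ solve $\varphi'(v)=b(\varphi(v),t+v)$ with $\varphi(0)=\theta$. Then $n^2$ queries compute $\varphi(h)$ to error $3Mh2^{-n}$.*

*Proof.* Consider complex shifts $(\zeta,v)$ of $(\theta,t)$ with $\|\zeta\|+|v|\le1/4$. They multiply the posterior weights by $\exp(\zeta^\top z-v\|z\|^2/2)$, which lies within $1/3$ of $1$. Every average of this factor has modulus in $[2/3,4/3]$.

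Hence $b$ extends holomorphically to these shifts, with $\|m_\pm\|\le2$ and $|q|\le2q(\theta,t)$. This gives $\|b\|\le M$, and Cauchy's estimate gives the Lipschitz bound on the smaller set.

On the complex disk $|v|<1/(32M)$, the Picard map is a contraction on holomorphic curves within distance $1/32$ of $\theta$. So $\varphi$ is holomorphic there, with $\|\varphi'\|\le M$. This disk has radius at least $4h$.

Let $I_n$ denote polynomial interpolation at $n$ Chebyshev points of $[0,h]$. Its Lebesgue constant is at most $1+(2/\pi)\ln n\le n$ (Trefethen, 2013, Theorem 15.2). Cauchy's estimate and the interpolation remainder formula give $\|\varphi'-I_n\varphi'\|\le M3^{-n}$ on $[0,h]$.

Start from $\varphi_0\equiv\theta$ and iterate

$$\varphi_{j+1}(v):=\theta+\int_0^vI_n\big[b(\varphi_j(\cdot),t+\cdot)\big].$$

Each iteration costs $n$ queries. The errors $e_j:=\sup_{[0,h]}\|\varphi_j-\varphi\|$ satisfy $e_0\le Mh$ and

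$$e_{j+1}\le8Mhn\,e_j+Mh3^{-n}\le e_j/2+Mh2^{-n}.$$

By induction $e_j\le Mh$, so all iterates stay in the set of part 1. Finally, $e_n\le3Mh2^{-n}$. ∎

### B.2 Proof of Theorem 4

Fix a small universal $c$, and then take the constant $C$ in $J$ large. Set

$$\delta:=\frac{c\,\varepsilon^2\gamma^2}{dJ^2},\quad n:=\lceil2J\rceil,\quad T:=\frac{32J}{\gamma^2},\quad M(t):=200J\Big(1+\frac1{\gamma^2t+1/W}\Big).$$

Then $\delta\le1/(128n)$ and $d\delta\le1/16$. Call a term *negligible* if it is at most $c^{-1}(2JdW/(\gamma\varepsilon))^{O(1)}e^{-J}$. By the choice of $C$, the finitely many such terms below are smaller than any prescribed multiple of $\varepsilon^2$.

The sampler has two stages. It stops on reaching noise level $\sigma$, shortening its last step if necessary.

**Stage one: $t\le T$.** Use the deterministic grid $t_0=0$, $t_{k+1}=t_k+h_k$, with $h_k=\delta/M(t_k)$ truncated at $T$. At each step, run the solver of Lemma 16 and add $\mathcal N(0,h_kI)$ noise.

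Since $M(t_{k+1})\ge M(t_k)/2$, the number of steps is

$$N_1\le1+\frac2\delta\int_0^TM(t)\,dt\lesssim\frac{J^2}{\gamma^2\delta}.$$

Call the state at time $t_k$ *good* if $2+8wq\le M(t_k)$. This always holds when $\gamma^2t_k\le1/W$. Otherwise, $M(t_k)\ge2+48\Lambda_{t_k}$. By Lemma 15, each grid state of (2) is good except with probability $3\gamma^{-2}e^{-J}$.

First consider the *ideal chain*, which uses the exact flow $\varphi$ from the last grid state. It is the grid skeleton of a diffusion with drift $b(\varphi(t-t_k),t)$. Both drifts are bounded, so Girsanov's theorem gives

$$2\,\mathrm{KL}(\text{true}\,\|\,\text{ideal})\le\sum_k\mathbb E\int_{t_k}^{t_{k+1}}\big\|b(\theta_t,t)-b(\varphi(t-t_k),t)\big\|^2dt,$$

where the expectation is under (2).

Let $\omega_k$ be the largest norm of a Brownian increment from $t_k$ within step $k$. Doob's inequality and the Gaussian maximal inequality give

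$$\mathbb E\omega_k^2\le4dh_k,\qquad\Pr(\omega_k>1/32)\le2d\,e^{-1/(2048dh_k)}\le2d\,e^{-J}.$$

Suppose the state is good and $\omega_k\le1/32$. Then both paths remain in the set of Lemma 16, and Grönwall's inequality gives $\|\theta_t-\varphi(t-t_k)\|\le2\omega_k$. The integrand is thus at most $256M(t_k)^2\omega_k^2$. In all other cases, it is at most $4W^2$. Therefore

$$2\,\mathrm{KL}\le1024\,d\delta^2N_1+4W^2T(3\gamma^{-2}+2d)e^{-J}.$$

The first term is $O(c\varepsilon^2)$ and the second is negligible. By Pinsker's inequality, the true and ideal grid paths are within $\varepsilon/8$ in total variation.

Next, couple the sampler with the ideal chain. The ideal chain visits a bad state with probability at most $\varepsilon/8+3N_1\gamma^{-2}e^{-J}$. From a good state, Lemma 16 bounds the total variation between the two Gaussian transitions by

$$3M(t_k)\sqrt{h_k}\,2^{-n}\le60\sqrt{JW}\,e^{-J}.$$

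The sum over all steps is negligible. So stage one has total error at most $\varepsilon/2$.

**Stage two: $t\ge T$.** We first drop the guidance term. By Girsanov's theorem and Lemma 15, this changes the true process by a KL divergence of at most

$$\frac{w^2}2\int_T^\infty\mathbb Eq_t^2\,dt\le4\gamma^{-2}e^{-2J},$$

which is negligible.

Given $\theta_T$, the unguided process at time $T+v$ has the same path law as $\theta_T+vZ+\mathsf B'_v$. Here $Z$ is drawn from the target posterior at time $T$, and $\mathsf B'$ is an independent Brownian motion. The drift $m_+$ is the conditional mean of $Z$ given the past, and hence a martingale (El Alaoui and Montanari, 2022). Its mean squared error satisfies

$$V(v)\le\min\{1,d/v\}\le\frac{2d}{1+v}.$$

The sampler applies the Euler scheme on the grid $1+v_k=(1+\delta)^k$, with steps $h_k=\delta(1+\delta)^k$. This takes $N_2\lesssim J/\delta$ steps. By the martingale property, the mean squared drift error at time $v\in[v_k,v_{k+1}]$ is $V(v_k)-V(v)$. Girsanov's theorem and summation by parts give

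$$2\,\mathrm{KL}\le\sum_{k<N_2}h_k\big(V(v_k)-V(v_{k+1})\big)\le\delta+2d\delta^2N_2\lesssim c\varepsilon^2.$$

So stage two adds error at most $\varepsilon/2$. The total number of queries is $1+n^2N_1+N_2\lesssim dJ^6/(\gamma^4\varepsilon^2)$. ∎

## C Lower bounds

Let $z_1=(-\gamma,-1/2)$ and $z_2=(-\gamma,1/2)$, with posterior probabilities $P_1$ and $P_2$ under $p$. Put $A:=\eta w$. Since $m_+=0$, we can write $x_k=G_k+y_k$, where $G_0=x_0$, $y_0=0$ and

$$G_{k+1}=(1-\eta)G_k+a\sigma_{k+1}\xi_k,\qquad y_{k+1}=(1-\eta)y_k+A\Big(\gamma q_k,\ \frac{P_{1,k}-P_{2,k}}2\Big).$$

Then $G_k\sim\mathcal N(0,\sigma_k^2I)$, and the first coordinate of $y_k$ satisfies $0\le y_k^{(1)}\le\gamma w$.

The event $E:=\{\|x_0\|\le3\sigma_0\}$ fails with probability $e^{-4.5}<0.012$. On $E$, each posterior probability at step $0$ is within a factor $e^{0.2}$ of its prior, because $\sigma_0\ge32$. Hence

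$$q_0\ge1/2,\qquad P_{1,0}-P_{2,0}\in[1/4,3/4]. \tag{9}$$

### C.1 Proof of Theorem 5

By assumption, $A\ge512\sigma_0^2\ln w$. In particular $\eta\ge1/w$.

Let $g:=A^2/(2\cdot128^2\sigma_0^2)\ge8192\ln^2w$. Since $\sigma_0^2/\sigma_k^2\ge1+\eta k$,

$$\Pr\big(\exists k:\|G_k\|>A/128\big)\le\sum_{k\ge0}e^{-g(1+\eta k)}\le2we^{-g}\le0.01.$$

Work on $E$, and assume $\|G_k\|\le A/128$ for all $k$. Define

$$c_k:=(-1)^{k-1}\,2y_k^{(2)}/A,\qquad c_*:=\frac1{2-\eta}\ge\frac12.$$

We show by induction that $|c_k-c_*|\le c_*-1/4$ for all $k\ge1$. The case $k=1$ follows from (9).

Suppose the claim holds at $k$. Then $c_k\ge1/4$, so $|y_k^{(2)}|\ge A/8$. Let $z$ be the point among $z_1,z_2$ whose second coordinate has the sign of $y_k^{(2)}$. Since $\gamma^2w\le A/32$,

$$\langle x_k,z\rangle-\frac{\|z\|^2}2\ge\frac A{16}-\frac A{32}-\frac A{128}-\frac12\ge\frac A{64}.$$

This compares $z$ with the target. The corresponding gap between $z$ and the other non-target point is $|x_k^{(2)}|\ge A/64$. The prior odds against $z$ are at most $7$. So its posterior probability is at least

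$$1-7e^{-A/(64\sigma_0^2)}\ge1-7w^{-8}\ge1-\eta/16.$$

It follows that $c_{k+1}=1-(1-\eta)c_k-e_k$ with $0\le e_k\le\eta/8$. Therefore

$$|c_{k+1}-c_*|\le(1-\eta)(c_*-1/4)+\eta/8\le c_*-1/4.$$

This closes the induction. Hence $\rho_+(x_k)=\|x_k\|\ge A/8-A/128\ge A/10$ for all $k\ge1$. ∎

### C.2 Proof of Corollary 6

Suppose $\Pr(\rho_+(x_k)\le\varepsilon)\ge0.9$. Then $k\ge1$, since $\sigma_0\ge32$. Under the assumption on $w$, the threshold in Theorem 5 equals $32\gamma^2$, and $\eta w/10>1$ at or above it. So we must have $\eta<32\gamma^2\le1/2$.

With probability at least $0.158-0.012>0.1$, the event $E$ holds and $G_k^{(1)}\ge\sigma_k\ge(1-\eta)^k\sigma_0$. Every guidance increment of $y^{(1)}$ is nonnegative, so (9) then gives

$$x_k^{(1)}\ge(1-\eta)^k\big(\sigma_0+\eta\gamma w/2\big).$$

The right side must therefore be at most $\varepsilon$. Using $1-\eta\ge e^{-2\eta}$,

$$k\ge\frac1{2\eta}\ln\frac{\sigma_0+\eta\gamma w/2}{\varepsilon}.$$

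The logarithm is concave in $\eta$ and positive at $\eta=0$, so this bound decreases in $\eta$. Evaluating it at $\eta=32\gamma^2$ proves the claim. ∎
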